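# Counting the Ways to Synchronize: The Transient Information and Entropy Growth of Periodic Sequences, With and Without Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman and Crutchfield asked how many values the transient information $\mathbf T$ takes on sequences of period $P$, and what symmetry relates sequences that are equally hard to synchronize to. We show that there are $2^{P^{2/3+o(1)}}$ values of $\mathbf T$ and $2^{P^{3/4+o(1)}}$ block-entropy curves. In particular, there are far fewer values of $\mathbf T$ than transient $\epsilon$-machine structures. The synchronization time takes $\Theta(P^2)$ values. The number of subword complexity functions, of period-$P$ sequences or of finite words of length $P$, is $2^{\Theta(\sqrt{P\log P})}$.

Noise reverses this picture. Suppose binary symbols are flipped independently, with a fixed probability outside a countable exceptional set. As $P\to\infty$, the full block-entropy curve then determines almost every sequence, among those of its period, up to rotation, reversal, and complementation. The number of curves rises to $(1+o(1))\,2^P/(4P)$.

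## I. Introduction

Suppose an observer is locking on to a known periodic signal, and we record its average uncertainty about the phase after each measurement. How much does this record say about the signal? How many different records are possible at a given period? When two signals produce the same record, is a symmetry responsible? And do the answers change if the measurements are occasionally wrong?

These questions go back to Feldman and Crutchfield [1]. The record is equivalent to the entropy growth curve $H(L)$, and its sum is the transient information $\mathbf T$ [2]. Ref. [1] computed $\mathbf T$ and the synchronization time $\tau$ for all binary sequences through period 23, where the 182,361 sequences give 27,322 values of $\mathbf T$. It closed with three problems. The first was to understand the effect of noise. The second was to find the symmetry behind equal values of $\mathbf T$ or $\tau$, and so count those values. The third was a conjecture that values of $\mathbf T$ correspond one-to-one with transient $\epsilon$-machine structures.

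Combinatorics on words has a parallel problem: how many subword complexity functions do the words of a given length have? Vogel [3] lists it as open and records conjectures about it, including one of Enayati and Green. The periodic version is tabulated in Ref. [4]. We know of no earlier determination of the growth of any of these counts.

The closest earlier work counts different objects. Andrews, Knopfmacher, and Zimmermann [5] bound the number of distinct multinomial coefficients, which resembles counting entropies at a single block length. Raskhodnikova *et al.* [6] relate subword counts to compressibility, and Stucky-Mack [7] uses this relation to count words whose complexity lies below a given function. Our difficulty is that the statistics at all block lengths must come from one word.

We find that the noiseless counts are subexponential, although the small-period data for $\mathbf T$ look exponential. Subword complexity, transient information, and entropy growth have stretched-exponential counts with three different exponents: $1/2$, $2/3$, and $3/4$. Generic noise, however weak, removes almost all of the degeneracy of the entropy curve.

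Section II reviews the quantities involved, and Sec. III states the results. Sections IV and V give the upper and lower bounds for $\mathbf T$ and $H(L)$. Section VI treats subword complexity and $\tau$, and Sec. VII treats noise. Section VIII discusses what remains open.

## II. Entropy Growth and Measures of Synchronization

### A. Periodic Sources

A word $w$ of length $P$ is *prime* if it is not a power of a shorter word. It generates a sequence $s=w^\infty$ of least period $P$. We observe $s$ from a uniformly random phase $\varphi\in\mathbb Z_P$, obtaining a stationary process $(S_j)$. Subwords are always contiguous, and $\log$ means $\log_2$.

Let $n(v)$ be the number of phases at which the word $v$ begins. The entropy of length-$L$ blocks is

$$H(L)=\log P-\frac{U(L)}{P},\qquad U(L)=\sum_{|v|=L}n(v)\log n(v).\tag{1}$$

The observer's average uncertainty about the phase is $U(L)/P$, which vanishes for $L\ge P$.

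The increments $h(L)=H(L)-H(L-1)$ are nonincreasing [8] and sum to the excess entropy $\mathbf E=\log P$. Hence

$$h(L)\le \frac{\log P}{L}.\tag{2}$$

Their differences $I(L)=h(L+1)-h(L+2)$ are the conditional mutual informations $I[S_0;S_{L+1}\mid S_1\cdots S_L]$. Summation by parts gives, as in Ref. [2],

$$\sum_{L\ge0}(L+1)\,I(L)=\log P.\tag{3}$$

### B. Measures of Synchronization

The *transient information* is

$$\mathbf T=\frac1P\sum_{L\ge0}U(L).$$

The *synchronization time* $\tau$ is the average over phases of the number of symbols read before the observed word has $n(v)=1$. The *subword complexity* $C(L)$ is the number of distinct subwords of length $L$. The same definition applies to a finite word.

The states of the $\epsilon$-machine are the sets of current phases compatible with an observed word. The start state is $\mathbb Z_P$, and the recurrent states are the singletons. By the *transient structure* we mean the rooted directed graph of nonsingleton states and their outgoing transitions, with symbol labels erased.

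This structure determines $H(L)$ and $\tau$. Indeed, the words with $n(v)>1$ correspond to the paths from the root that stay among transient states. For such a word, $n(v)$ is the number of ways to continue its path until it leaves the transient states.

### C. Noisy Observation

For binary $w$, let $H_\eta(L)$ be the block entropy when each observed symbol is flipped independently with probability $\eta\in(0,1/2)$. The average uncertainty about the phase is then

$$\log P-H_\eta(L)-L\,[\eta\log\eta+(1-\eta)\log(1-\eta)].$$

So the curve $H_\eta$ again records the course of synchronization. It is unchanged by rotating, reversing, or complementing $w$. For $P\ge3$ these operations generate a group of order $4P$.

## III. Symmetry Types and Numbers of Synchronization Behaviors

Let $N_{\mathbf T}(P)$ and $N_\tau(P)$ count the values of $\mathbf T$ and $\tau$ over prime words of length $P$. Let $N_H(P)$ and $N_C(P)$ count the functions $H(\cdot)$ and $C(\cdot)$. The first two theorems hold over every finite alphabet with at least two symbols, with constants independent of the alphabet.

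**Theorem 1.** *There are constants $c_1,c_2>0$ such that, for all sufficiently large $P$,*

$$c_1\frac{P^{2/3}}{\log P}\le\log N_{\mathbf T}(P)\le c_2P^{2/3},$$

$$c_1\frac{P^{3/4}}{\log P}\le\log N_H(P)\le c_2P^{3/4}(\log P)^{1/4}.$$

**Theorem 2.** *As $P\to\infty$:*

*(a) $\log N_C(P)=\Theta(\sqrt{P\log P})$. The same estimate holds for the number of subword complexity functions of finite words of length $P$.*

*(b) $N_\tau(P)=\Theta(P^2)$.*

Theorem 1 has two immediate consequences. First, some value of $\mathbf T$ is shared by at least $2^{P-O(P^{2/3})}$ binary words. Any group whose orbits are the classes of equal $\mathbf T$ must be at least this large.

Second, some value of $\mathbf T$ is shared by at least $N_H/N_{\mathbf T}=2^{\Omega(P^{3/4}/\log P)}$ different transient structures. The period-12 words with equal $\mathbf T$ and unequal $\tau$ reported in Ref. [1] already conflict with its $\epsilon$-machine conjecture. Theorem 1 shows that the two counts in the conjecture do not even have logarithms of the same order.

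To state the result on noise, write

$$\sigma_j=(-1)^{s_j},\qquad \zeta=e^{2\pi \mathrm i/P},\qquad \hat\sigma(k)=\sum_{j\in\mathbb Z_P}\sigma_j\zeta^{jk}.$$

Call a binary word *nondegenerate* if $\hat\sigma(k)\ne0$ for every $k$, and $|\hat\sigma(k)|\ne|\hat\sigma(1)|$ for every $k\not\equiv\pm1\pmod P$. Such a word is prime, since $\hat\sigma(1)\neq 0$.

**Theorem 3.** *For each $P\ge3$ there is a finite set $\mathcal E_P\subset(0,1/2)$ such that the following hold.*

*(a) Let $\eta\notin\mathcal E_P$, and let $w,w'$ be prime binary words of length $P$, with $w$ nondegenerate. They have the same $H_\eta(L)$ for all $L$ if and only if they are related by rotation, reversal, and complementation.*

*(b) A fraction $1-o(1)$ of the binary words of length $P$ are nondegenerate. For $\eta$ outside the countable set $\bigcup_P\mathcal E_P$, the number of curves $H_\eta$ at period $P$ is $(1+o(1))\,2^P/(4P)$.*

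Some hypothesis on $w$ is necessary. The length-$L$ windows of $(01011010)^\infty$, with multiplicity, are those of $(00001111)^\infty$ with the fixed vector $0101\cdots$ added modulo 2. These two inequivalent sequences therefore have the same curve at every noise level.

## IV. Upper Bounds for $\mathbf T$ and $H(L)$

We divide the curve at a block length $2\ell$. Beyond that length it has a short description because $h(L)$ is small. Before that length, arithmetic limits its values. Neither argument depends on the alphabet.

### A. Long Blocks

The first lemma is in the spirit of Ref. [6], and its last step is the method of types [8]. It describes only which phases agree, and never the symbols on which they agree.

**Lemma 1.** *For $1\le\ell\le P$, the sequence $(U(L))_{L\ge2\ell}$ takes at most $2^{O(P\log P/\ell)}$ values over prime words of length $P$.*

*Proof.* Since $C$ is nondecreasing and at most $P$, some $L\in[\ell,2\ell)$ has

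$$r=C(L+1)-C(L)\le P/\ell.$$

Form the Rauzy graph at this length. Its vertices are the $V=C(L)$ subwords of length $L$, and each subword of length $L+1$ is an edge from its prefix to its suffix. There are no parallel edges. One period of $s$ is a closed walk of $P$ steps that uses every edge. Number the vertices $1,\dots,V$ in order of first visit, and forget the words they represent.

There are $V+r$ edges, so exactly $r$ edges are not the first edge used out of their source. If $(i,i+1)$ is not an edge, then $i+1$ is first entered from some $j<i$. The walk has already left $j$ by another edge, so $(j,i+1)$ is one of those $r$ edges. Thus at most $r$ of the pairs $(i,i+1)$ are missing, and there are at most $2r+1$ edges of any other form.

Record $L$, $V$, the missing pairs, and the other edges. Also record the traversal counts of the edges leaving vertices of out-degree at least two. There are at most $2r$ such edges. The whole record has $2^{O((r+1)\log P)}$ possible values.

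The record determines the Markov chain that takes an edge $e$ out of $v$ with probability $n(e)/n(v)$. Started at vertex 1, this chain follows our walk with probability

$$\prod_e\left(\frac{n(e)}{n(\text{source of }e)}\right)^{n(e)}=2^{-Ph(L+1)}\ge2^{-P\log P/\ell},$$

by Eq. (2). So at most $2^{P\log P/\ell}$ walks share a record.

Finally, two phases agree for $L'\ge L$ symbols exactly when the walks starting from them agree for $L'-L+1$ vertices. The numbered walk therefore determines $U(L')$ for every $L'\ge L$. ∎

### B. Short Blocks

**Lemma 2.** *For $M\ge4$, at most $2^{O(\sqrt M/\log M)}$ numbers in $[0,M]$ have the form $\sum_i n_i\log n_i$ with positive integers $n_i$.*

*Proof.* The exponent of a prime $p$ in $n^n$ is a multiple of $p$. So each such number equals $\sum_p e_p\,p\log p$ with integers $e_p\ge0$. For any $\beta>0$, the number of choices of $(e_p)$ giving a sum at most $M$ is at most

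$$e^{\beta M}\prod_p\bigl(1-e^{-\beta p\log p}\bigr)^{-1}=\exp\Bigl(\beta M+\sum_{j\ge1}\frac{f(j\beta)}j\Bigr),\qquad f(\beta)=\sum_pe^{-\beta p\log p}.$$

We always have $f(\beta)\le1/\beta$. By Chebyshev's bound $\pi(x)=O(x/\log x)$, only $O(x/\log^2x)$ primes satisfy $p\log p\le x$. Partial summation then gives $f(\beta)=O\bigl(1/(\beta\log^2\beta)\bigr)$ for $\beta\le1/2$.

Take $\beta\le1/4$. Use the second bound on $f$ for $j\le\beta^{-1/2}$, and the first for larger $j$. The exponent is at most

$$\beta M+O\bigl(1/(\beta\log^2\beta)\bigr)+O(\beta^{-1/2}).$$

Now set $\beta=1/(\sqrt M\log M)$. ∎

### C. Balancing the Two Ranges

Each $U(L)$ is at most $P\log P$. For $\mathbf T$, only the sum of the first $2\ell$ terms matters. We apply Lemma 2 once, with $M=2\ell P\log P$, and combine it with Lemma 1:

$$\log N_{\mathbf T}=O\left(\sqrt{\frac{\ell P}{\log P}}+\frac{P\log P}{\ell}\right).$$

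For the whole curve, we apply Lemma 2 to each of the first $2\ell$ terms:

$$\log N_H=O\left(\ell\sqrt{\frac P{\log P}}+\frac{P\log P}{\ell}\right).$$

Take $\ell=\lceil P^{1/3}\log P\rceil$ in the first estimate and $\ell=\lceil P^{1/4}(\log P)^{3/4}\rceil$ in the second. This gives the upper bounds of Theorem 1.

## V. Lower Bounds for $\mathbf T$ and $H(L)$

We construct binary words in which many subword counts can be raised independently from $p-1$ to $p$, for large primes $p$. Unique factorization then recovers the choices from the entropy. The largest-prime argument at the end is the one used for multinomial coefficients in Ref. [5].

### A. A Graph of Run Lengths

Let $K$ be a large integer, and let $\theta\in[0,40K^2]$ be an integer to be chosen. Define a directed multigraph $D$ on $\{1,\dots,2K\}$ with the following edges:

1. two copies of every ordered pair, including loops;
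2. one further loop at each vertex;
3. for each $x>K$, a total of $2x-1$ pairs of opposite edges between $x$ and $\{1,\dots,K\}$, with at most four pairs to any one vertex;
4. $2K^2+\theta$ further loops, spread as evenly as possible over $\{1,\dots,K\}$.

Each vertex has equal in-degree and out-degree, and this degree is $O(K)$.

Let $m(x,y)$ count the edges $(x',y')$ with $x'\le x$ and $y'\le y$. For $x,y\ge K$, the four classes contribute $2xy$, $\min(x,y)$, $x^2+y^2-2K^2$, and $2K^2+\theta$. Hence

$$m(x,y)=(x+y)^2+\min(x,y)+\theta.\tag{4}$$

A *cell* is a pair of even integers with $K\le x\le y<2K$. There are $\Theta(K^2)$ cells. Since $(x+y)^2+x<(x+y+1)^2$, different cells have different values of $m$.

For each cell, $m(x,y)+1$ passes through every integer in $[20K^2,40K^2]$ as $\theta$ varies. By Chebyshev's estimates, this interval contains $\Omega(K^2/\log K)$ primes. By averaging, we may fix $\theta$ so that $m(x,y)+1$ is prime for $\Omega(K^2/\log K)$ cells. Call these the *prime cells*. Their primes exceed $4K^2$.

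To *switch* a cell $(x,y)$, delete one copy each of the edges $(x,y+1)$ and $(x+1,y)$, and add the edges $(x,y)$ and $(x+1,y+1)$. This preserves all degrees. It raises $m(x,y)$ by one and changes no other value of $m$.

By parity, different cells delete different ordered pairs. After any set of switches, every ordered pair is therefore still an edge, and the graph is Eulerian.

### B. From Graphs to Words

Fix $1\le G\le K$. For each $g=1,\dots,G$, switch an arbitrary set of prime cells of $D$. Call the resulting graph $D_g$ and its counting function $m_g$.

Follow an Euler circuit of $D_g$ from the vertex $2K$, writing $0^{2K+1-x}1^g$ on each departure from a vertex $x$. This gives a word $W_g$. Its length is $O(K^3)$ and does not depend on the switches.

If $GK^3\le c_0P$ for a small enough constant $c_0$, we can choose $R>K$ so that

$$w=W_1W_2\cdots W_G\,0\,1^R$$

has length exactly $P$. The word is prime because its longest run of ones is unique. The subwords of $w^\infty$ fall into three classes.

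*Fixed counts.* These are the words with at most two runs, and the words $1^i0^a1^j$. Their counts are determined by the multiset of length triples of consecutive runs of ones, zeros, and ones. This multiset depends only on the vertex degrees, so the switches do not affect it.

*Controlled counts.* For $g\le G$, the word $0^{2K+1-x}\,1^g\,0^{2K+1-y}$ occurs exactly $m_g(x,y)$ times. Its length is $g+4K+2-x-y$.

*Small counts.* A subword containing $01^R0$ occurs once. Every remaining subword has at least four runs, so it contains two adjacent complete runs. These identify an index $g$ and a vertex $x$. The subword's count is at most the degree of $x$, which is $O(K)$.

### C. Recovering the Switches

Consider two different choices of switches. Among the triples $(g,x,y)$ at which they differ, take one with the largest prime $p=m(x,y)+1$. Put $L=g+4K+2-x-y$, and compare the exponent of $p$ in the two integers

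$$2^{U(L)}=\prod_{|v|=L}n(v)^{n(v)}.$$

The fixed counts contribute equally. The small counts are less than $p$ and contribute nothing. The chosen triple contributes $p$ for one word and $0$ for the other.

Any other differing triple at this length has a different cell, since the cell and $L$ determine $g$. Its prime is therefore smaller than $p$, and it contributes nothing. Thus the two values of $U(L)$ differ. It follows that

$$\log N_H=\Omega(GK^2/\log K).$$

Taking $G=K=\lfloor(c_0P)^{1/4}\rfloor$ gives the lower bound for $N_H$.

When $G=1$, different triples have different primes regardless of length. The same comparison then applies to $2^{P\mathbf T}=\prod_L2^{U(L)}$. Taking $K=\lfloor(c_0P)^{1/3}\rfloor$ gives the lower bound for $N_{\mathbf T}$ and completes the proof of Theorem 1. ∎

## VI. Subword Complexity and Synchronization Time

### A. Upper Bound for $N_C$

The *extension graph* of a subword $v$ is bipartite. It has a left vertex $a$ when $av$ occurs, a right vertex $b$ when $vb$ occurs, and an edge between them when $avb$ occurs. The *order* $o(v)$ is the number of edges, minus the number of vertices, plus one. Summing over $v$ gives Cassaigne's formula [9]:

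$$B(L):=C(L+2)-2C(L+1)+C(L)=\sum_{|v|=L}o(v).\tag{5}$$

We bound $B$ by means of the excess entropy. The resulting inequality is a close relative of the bound on irreducible longest-common-prefix values of Kärkkäinen, Manzini, and Puglisi [10].

If the extension graph of $v$ has $\kappa$ components, then $o(v)\ge1-\kappa$. Given $S_1\cdots S_L=v$, the component is a function of $S_0$ and also a function of $S_{L+1}$. The conditional mutual information of these two symbols is therefore at least the entropy of the component.

Let the components account for $n_1,\dots,n_\kappa$ occurrences of $v$. Then $v$ contributes to $P\,I(L)$ at least

$$\sum_i n_i\log\frac{n(v)}{n_i}\ge\kappa-1,$$

since at most one $n_i$ exceeds $n(v)/2$. So the negative part of $B$ satisfies $B^-(L)\le P\,I(L)$.

Summation by parts gives $\sum_L(L+1)B(L)=1-P\le0$. Together with Eq. (3), this yields

$$\sum_L(L+1)B^+(L)\le\sum_L(L+1)B^-(L)\le P\log P.\tag{6}$$

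Thus $B^+$ and $B^-$ each list the multiplicities of the parts in a partition of an integer at most $P\log P$. An integer $M$ has $2^{O(\sqrt M)}$ partitions. Also, $B$ determines $C$, because $C(L)=P$ for large $L$. Hence $\log N_C=O(\sqrt{P\log P})$.

For a finite word $u$, append a new symbol $\#$. For $L\le|u|$, the sequence $(u\#)^\infty$ has exactly $L$ more subwords of length $L$ than $u$ does. The upper bound therefore holds for finite words too.

### B. Lower Bound for $N_C$

To attain the logarithmic factor, we must adjust many heavily overlapping repeats independently. Our starting point is a perfect necklace [11], which we modify and then stretch. Kempa and Kociumaka [12] give related extremal examples for longest-common-prefix sums.

**The circuit.** Let $k$ be large and even. A *marked word* $(i,u)$ is a binary word $u$ together with its starting position $i$ modulo $k$. Form the graph whose vertices are the marked words of length $k+1$. Each marked word of length $k+2$ is an edge from its prefix to its suffix.

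A *site* is a marked word $(i,u)$ with $|u|=k$ and $i\in\{2,4,\dots,k-2\}$. Choose any set of sites. For each chosen site, replace the edges $(i-1,0u1)$ and $(i-1,1u0)$ by second copies of $(i-1,0u0)$ and $(i-1,1u1)$. All in-degrees and out-degrees remain two.

The graph also remains connected. A walk may always append $0$ at an odd position. At an even position it may always copy the symbol $k+1$ places earlier, which lies at an odd position. These rules lead from any vertex to the cycle of all-zero words.

An Euler circuit now gives a cyclic binary sequence $z$ of length $k2^{k+2}$. Every marked word of length $k+1$ occurs exactly twice in $z$. A marked word $aub$ of length $k+2$ occurs once, unless its middle is a chosen site. In that case it occurs twice if $a=b$ and never otherwise.

Define the order of a marked word from its extensions in $z$, and give order zero to words that do not occur. The orders are as follows.

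| Length | Order | Exception |
|---|---|---|
| less than $k$ | $+1$ | none |
| $k$ | $+1$ | $-1$ for a chosen site $u$ |
| $k+1$ | $-1$ | $0$ for $au$ or $ua$, with $u$ chosen |
| $k+2$ | $0$ | $-1$ for $0u0$ or $1u1$, with $u$ chosen |
| more than $k+2$ | $0$ | none |

The first two rows follow directly from the occurrence counts. The two occurrences of a word of length $k+1$ are followed by different symbols unless its length-$k$ suffix is chosen, and likewise on the left. Since sites never start at adjacent positions, this gives the next two rows. A longer word contains a word of length $k+2$ whose middle starts at an odd position, so it occurs at most once. Note that each order depends on at most one site.

**The encoding.** Encode a symbol $b$ at residue $i\in\{0,\dots,k-1\}$ by the block $10^{r(i,b)}$, where

$$r(i,b)=i+1+4k\,2^i\,b.$$

These $2k$ run lengths are distinct. Let $x$ be the encoding of $z$. Each of the $2k$ blocks is used $2^{k+1}$ times. So $|x|$ is independent of the choices and, for large $k$, lies between $k4^k$ and $9k4^k$.

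Consider the subwords $v$ of $x^\infty$. If $v$ contains at most one $1$, its extension graph depends only on which pairs of consecutive blocks occur. All four pairs occur at each residue, so its order is independent of the choices.

Otherwise $v=0^\alpha\langle u\rangle10^\beta$, where $\langle u\rangle$ encodes a unique nonempty marked word $u$, occupying positions $i,\dots,j$. The order of $v$ is zero unless $v$ has two extensions on each side. That requires $\alpha=r(i-1,0)$ and $\beta=r(j+1,0)$, with positions reduced modulo $k$. For these values, $v$ and $u$ have isomorphic extension graphs. The length of $v$ is then

$$\lambda(u)=r(i-1,0)+|\langle u\rangle|+1+r(j+1,0).$$

By Eq. (5) and the table, choosing a site adds a fixed vector to the sequence $B$, whatever other sites are chosen. The length $\lambda$ increases strictly when a word is extended or a $0$ is changed to a $1$. So the last nonzero entry of the vector for the site $(i,u)$ is a $-1$ at

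$$\lambda(1u1)=A_k+4i+4k\Bigl(2^{i-1}+2^i+\sum_{j=0}^{k-1}2^ju_{[j]}\Bigr).\tag{7}$$

Here $A_k=O(k^2)$ depends only on $k$, and $u_{[j]}$ is the symbol of $u$ at residue $j$.

Equation (7) determines $i$, by reduction modulo $4k$, and then determines $u$. The $(k/2-1)2^k$ vectors thus end at different places and are linearly independent. They are supported on lengths $O(k2^k)$. Hence different sets of sites give functions $C(L)$ that differ somewhere in $2\le L\le|x|$.

**Adjusting the length.** Take the largest even $k$ with $27k4^k\le P$, and put

$$w=x\,x\,1^{P-2|x|}.$$

This word is prime, since it has a single long run of ones. For $2\le L\le|x|$, the length-$L$ subwords of $w^\infty$ that avoid $11$ are exactly those of $x^\infty$. Exactly $2L-3$ others contain $11$: the word $1^L$, and $L-2$ words at each end of the long run. For the finite word $w$, the same holds with $L-1$ in place of $2L-3$.

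In both settings we obtain $2^{(k/2-1)2^k}$ different complexity functions. Since $k2^k=\Theta(\sqrt{P\log P})$, Theorem 2(a) follows. ∎

### C. Synchronization Time

Since $P\tau$ is an integer at most $P^2$, only the lower bound needs proof.

Take $w=0^a1^b0^c1^d$ with $a>c\ge1$ and $b>d\ge1$. Consider a phase with $i$ zeros remaining in its run. It synchronizes at time $i+d+1$ if $i\le c$, at time $i+1$ if $c<i<a$, and at time $a$ if $i=a$. The phases in runs of ones behave symmetrically. Summing gives

$$2P\tau=a^2+b^2+c^2+d^2+8cd+3P-4.\tag{8}$$

Let $\xi=(b,c,d)$ range over the $\Theta(P^3)$ triples with $1\le c,d\le P/8<b\le P/4$, and put $a=P-b-c-d$. Up to a constant, Eq. (8) becomes $\xi^{\mathsf T}A\xi-2P\,\mathbf 1\cdot\xi$, where

$$A=\begin{pmatrix}2&1&1\\1&2&5\\1&5&2\end{pmatrix}$$

is nonsingular. Two triples give the same $\tau$ exactly when the vectors $u=\xi-\xi'$ and $v=A(\xi+\xi')-2P\,\mathbf 1$ are orthogonal. These integer vectors have length $O(P)$ and determine $\xi$ and $\xi'$.

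The case $u=0$ gives $O(P^3)$ pairs. Otherwise $u$ is one of $O(P/|u_0|)$ multiples of a primitive vector $u_0$. The integer vectors orthogonal to $u_0$ form a plane lattice of covolume $|u_0|$, which leaves $O(P^2/|u_0|+P)=O(P^2/|u_0|)$ choices for $v$. The number of coinciding pairs is therefore

$$O\Bigl(P^3\sum_{0<|u_0|\le O(P)}|u_0|^{-2}\Bigr)=O(P^4).$$

By Cauchy–Schwarz, $\tau$ takes $\Omega(P^6/P^4)$ values. This proves Theorem 2(b). ∎

## VII. Synchronizing Through Noise

Without noise, nothing more is learned after one period. With noise, every further period supplies evidence, and the entropy reflects the Hamming geometry of the rotations of $w$. We extract that geometry from the curve and then recover $w$. Primed symbols refer to $w'$.

### A. Separating Two Roles of the Noise

Put $t=\eta/(1-\eta)$. Let $X_\varphi$ be the length-$L$ window at phase $\varphi$, and let $d$ denote Hamming distance. An output $y$ has probability $f_y(t)/[P(1+t)^L]$, where

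$$f_y(t)=\sum_\varphi t^{d(y,X_\varphi)}.$$

Knowing $H_\eta(L)$ is therefore equivalent to knowing

$$F_L(t)=\sum_yf_y(t)\ln f_y(t).$$

The difference $F_L-F_L'$ is analytic on $(0,\infty)$. Near zero it has the form $g_1(t)\ln t+g_2(t)$, with $g_1$ and $g_2$ analytic at zero. So it either vanishes identically or has finitely many zeros in $(0,1)$.

For each pair of prime words of length $P$, take the least $L$, if there is one, for which the difference is not identically zero. Put the noise levels at which it vanishes into $\mathcal E_P$. This set is finite. For $\eta\notin\mathcal E_P$, equality of the two curves implies $F_L\equiv F_L'$ for every $L$. We assume this from now on.

Continue $F_L$ analytically once around a point $z\in\mathbb C$. It changes by $2\pi\mathrm i\sum_y\operatorname{ord}_z(f_y)\,f_y$, where $\operatorname{ord}_z$ is the order of vanishing at $z$. This polynomial is therefore the same for both words. Since $f_y(1)=P$, for $t>0$ we have

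$$\ln f_y(t)=\ln P+\sum_z\operatorname{ord}_z(f_y)\ln\left|\frac{t-z}{1-z}\right|,$$

where the sum runs over the zeros of $f_y$. Also $\sum_yf_y(x)=P(1+x)^L$. It follows that the two words have the same function

$$G_L(x,t)=\sum_yf_y(x)\ln f_y(t).\tag{9}$$

The noise that produces the data, $x$, can now be varied independently of the noise assumed by the observer, $t$.

### B. Recovering a Polynomial

Fix a transcendental $t\in(0,1)$. Let $\Delta_{\varphi\psi}(j)$ be $1$ if $s_{\varphi+j}\ne s_{\psi+j}$ and $0$ otherwise. Define

$$Z_\varphi(u_0,\dots,u_{P-1})=\sum_\psi\prod_ju_j^{\Delta_{\varphi\psi}(j)}.$$

For a prime word, this polynomial has $P$ distinct monomials, constant term one, and degree one in each variable. Near the origin, expand

$$\Psi(u)=\sum_\varphi\ln Z_\varphi(tu_0,tu_1,u_2,\dots,u_{P-1})=\sum_{\nu\in\mathbb Z_{\ge0}^P}a_\nu u^\nu.$$

Take $L=qP+2$. Position $j$ modulo $P$ is then observed $q_j$ times, where $q_0=q_1=q+1$ and $q_j=q$ otherwise. Suppose $y$ differs from $X_\varphi$ in $e_j$ of the observations of position $j$, and write $|e|=\sum_je_j$. Then

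$$f_y(t)=t^{|e|}Z_\varphi\bigl(t^{q_0-2e_0},\dots,t^{q_{P-1}-2e_{P-1}}\bigr).$$

Apart from a term independent of the word, the coefficient of $x^k$ in Eq. (9) is therefore

$$\sum_{|e|=k}\ \prod_j\binom{q_j}{e_j}\ \Psi\bigl(t^{q-2e_0},\dots,t^{q-2e_{P-1}}\bigr).$$

For fixed $k$ and large $q$, this equals $\sum_nt^{qn}p_{n,k}(q)$, where

$$p_{n,k}(q)=\sum_{|\nu|=n}a_\nu\sum_{|e|=k}\prod_j\binom{q_j}{e_j}t^{-2e_j\nu_j}$$

is a polynomial in $q$ of degree at most $k$. The terms beyond the $n$th total $O(q^kt^{q(n+1)})$ as $q\to\infty$. A polynomial that is $O(q^kt^q)$ is zero. By induction on $n$, every $p_{n,k}$ is thus the same for both words.

The coefficient of $q^k$ in $p_{n,k}$ is

$$\frac1{k!}\sum_{|\nu|=n}a_\nu\Bigl(\sum_jt^{-2\nu_j}\Bigr)^k.\tag{10}$$

Because $t$ is transcendental, two vectors $\nu$ give the same inner sum only if they are rearrangements of each other. Fix $n$ and vary $k$ in Eq. (10). Inverting a Vandermonde matrix recovers the sum of $a_\nu$ over each rearrangement class.

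These sums determine the symmetrization of $\Psi$ over all permutations $\pi$ of its variables. Exponentiating, we conclude that the polynomial

$$\prod_\pi\prod_\varphi Z_\varphi\bigl(tu_{\pi(0)},tu_{\pi(1)},u_{\pi(2)},\dots,u_{\pi(P-1)}\bigr)\tag{11}$$

is the same for $w$ and $w'$.

### C. Recovering the Word

Now let $w$ be nondegenerate. The matrix $W=(\sigma_{\psi+j})_{\psi,j}$ is nonsingular, since no $\hat\sigma(k)$ vanishes.

First, $Z_0$ is irreducible over $\mathbb R$. Two nonconstant factors would involve disjoint sets of variables and have nonzero constant terms. Then $Z_0$ would contain four distinct exponent vectors of the form $0,a,b,a+b$. Since

$$\sigma_{\psi+j}=\sigma_j\bigl(1-2\Delta_{0\psi}(j)\bigr),\tag{12}$$

this would give a linear relation among four rows of $W$.

By unique factorization in Eq. (11), the irreducible polynomial $Z_0(tu_0,tu_1,u_2,\dots)$ divides $Z'_\varphi(tu_{\beta(0)},tu_{\beta(1)},u_{\beta(2)},\dots)$ for some phase $\varphi$ and permutation $\beta$. Both have degree one in each variable and constant term one, so they are equal. Comparing monomials gives a permutation $\alpha$ with

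$$\Delta'_{\varphi\psi}(j)=\Delta_{0,\alpha(\psi)}(\beta(j))\quad\text{for all }\psi,j.\tag{13}$$

Comparing coefficients gives

$$\Delta_{0\psi}(\beta(0))+\Delta_{0\psi}(\beta(1))=\Delta_{0\psi}(0)+\Delta_{0\psi}(1)\quad\text{for all }\psi.\tag{14}$$

By Eq. (12), Eq. (14) is a linear relation among the columns of $W$. It must be trivial, so $\{\beta(0),\beta(1)\}=\{0,1\}$.

Equation (13) says that $\sigma'_{\psi+j}=\chi_j\,\sigma_{\alpha(\psi)+\beta(j)}$ for some signs $\chi_j$. Summing over $\psi$ gives $\hat\sigma'(0)=\chi_j\hat\sigma(0)$, so all the signs agree. After complementing $w'$ if necessary,

$$\sigma'_{\psi+j}=\sigma_{\alpha(\psi)+\beta(j)}.\tag{15}$$

The matrix $\Gamma=W^{\mathsf T}W$ is circulant, with eigenvalues $|\hat\sigma(k)|^2$. By Eq. (15), $\Gamma_{\beta(i)\beta(j)}=\Gamma'_{ij}$, and $\Gamma'$ is circulant as well. So the $P$-cycle $\gamma:\beta(j)\mapsto\beta(j+1)$ preserves $\Gamma$. It therefore preserves the orthogonal projection onto each eigenspace.

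By nondegeneracy, the projection for the eigenvalue $|\hat\sigma(1)|^2$ has entries $(2/P)\cos[2\pi(i-j)/P]$. Thus $\gamma$ is a symmetry of the regular $P$-gon. Since it has order $P\ge3$, it is a rotation.

Hence $\beta(j+1)-\beta(j)$ is constant, and it equals $\beta(1)-\beta(0)=\pm1$. Setting $\psi=0$ in Eq. (15) shows that $w'$ is a rotation of $w$ or of its reversal. The converse was noted in Sec. II C, so Theorem 3(a) is proved. ∎

### D. Almost All Words Are Nondegenerate

Take the $\sigma_j$ to be independent uniform signs. Write $\operatorname{tot}$ for Euler's totient function, which satisfies $\operatorname{tot}(d)\ge\sqrt{d/2}$.

**Nonvanishing.** That random sign circulants are usually nonsingular is known [13], and the argument is short. By Galois conjugation, the event $\hat\sigma(k)=0$ depends only on the order $d$ of $\zeta^k$. Sum the signs in each residue class modulo $d$. The first $\operatorname{tot}(d)$ powers of $\zeta^k$ are linearly independent over $\mathbb Q$. So, given the other sums, the event prescribes the first $\operatorname{tot}(d)$ sums. For large $P$ its probability is at most

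$$\min\bigl(1/2,\sqrt{d/P}\bigr)^{\operatorname{tot}(d)}\le P^{-1/4}.$$

Since $P$ has $P^{o(1)}$ divisors, the total probability is $o(1)$.

**Distinct moduli.** Fix $k\not\equiv\pm1$ and put

$$Q(\sigma)=|\hat\sigma(1)|^2-|\hat\sigma(k)|^2=\sum_{i,j}\sigma_i\sigma_j\,\omega(i-j),$$

where $\omega(j)=\cos(2\pi j/P)-\cos(2\pi kj/P)$. We use decoupling, as in Ref. [14]. Let $m=\lfloor\operatorname{tot}(P)/8\rfloor$ and $J=\{0,\dots,m-1\}$. Obtain $\sigma^*$ from $\sigma$ by resampling the signs in $J$. By Cauchy–Schwarz,

$$\Pr[Q(\sigma)=0]^2\le\Pr[Q(\sigma)=Q(\sigma^*)].$$

With probability $1-2^{-m}$, the two sets of signs on $J$ differ. Condition on any such pair. The equation $Q(\sigma)=Q(\sigma^*)$ then prescribes the value of $\sum_{i\notin J}\sigma_i\Lambda(i)$, where

$$\Lambda(i)=\sum_{j\in J}(\sigma_j-\sigma_j^*)\,\omega(i-j).$$

The function $\Lambda$ is a combination of the characters $\zeta^{\pm i}$ and $\zeta^{\pm ki}$ of $\mathbb Z_P$. Its coefficient on $\zeta^i$ is nonzero, since $m\le\operatorname{tot}(P)$. For each unit $a$ modulo $P$, its Galois conjugate under $\zeta\mapsto\zeta^a$ therefore involves $\zeta^{ai}$ and at most three other characters. So the conjugates span a space of dimension at least $\operatorname{tot}(P)/4\ge2m$.

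If the values of $\Lambda$ span a space of dimension $r$ over $\mathbb Q$, then all its conjugates are combinations of the same $r$ rational-valued functions. Hence $r\ge2m$, and at least $m$ of the values $\Lambda(i)$ with $i\notin J$ are linearly independent over $\mathbb Q$. Given the other signs, at most one choice of the corresponding $m$ signs produces the prescribed sum.

Therefore $\Pr[Q(\sigma)=0]^2\le2^{1-m}$. Summing the resulting bound over $k$ gives $o(1)$.

**Counting curves.** Each nonidentity element of our group of order $4P$ fixes at most $2^{P/2+1}$ words. So the group has $(1+o(1))2^P/(4P)$ orbits, and $H_\eta$ is constant on each. The nondegenerate words occupy at least $(1-o(1))2^P/(4P)$ orbits. By part (a), these orbits have different curves. This proves Theorem 3(b). ∎

## VIII. Discussion and Conclusion

We asked how many ways there are to synchronize to a sequence of period $P$. For binary sequences, the answers are collected below.

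| Quantity observed | Number of possibilities |
|---|---|
| Synchronization time $\tau$ | $\Theta(P^2)$ |
| Subword complexity $C(\cdot)$ | $2^{\Theta(\sqrt{P\log P})}$ |
| Transient information $\mathbf T$ | $2^{P^{2/3+o(1)}}$ |
| Entropy growth $H(\cdot)$ | $2^{P^{3/4+o(1)}}$ |
| Noisy entropy growth $H_\eta(\cdot)$, for $\eta\notin\mathcal E_P$ | $(1+o(1))\,2^P/(4P)$ |

The noiseless degeneracy has an information-theoretic cause. A periodic source stores only $\log P$ bits of phase information, so little of it can remain to be gained per symbol at large block lengths. This gives the late part of the curve a short description, while the early part consists of a few sums with restricted prime factorizations. Under generic noise the expectation of a symmetry becomes correct for the full curve. For almost all sequences, the group is the one considered in Ref. [1], enlarged by time reversal.

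Several questions remain. First, Theorem 1 determines the exponents but leaves logarithmic gaps, and Theorem 2 does not determine the constants. Second, we do not know whether the sets $\mathcal E_P$ can be taken to be empty, nor which degenerate words share their noisy curves.

Finally, Theorem 3 uses the whole curve. It does not show that the noisy transient information, the single number obtained by summing the phase uncertainties, determines a typical sequence. If it does for generic $\eta$, then an arbitrarily small error rate raises the number of values of $\mathbf T$ from $2^{P^{2/3+o(1)}}$ to essentially the largest number that symmetry allows.
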